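# Users Leave Only Once: The Sample Complexity of Selecting a Shared Policy for Long-term Engagement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many users a recommender system needs in order to select, from a finite class, the policy that collects the most clicks in a period of length $H$. Pools of $K$ candidates are drawn independently from a common distribution. Every user has a hidden, time-invariant law of clicks and return intervals, and may leave for good. Return intervals are at least one time unit and lie on a grid; otherwise the users are arbitrary. We determine the logarithm of the minimax number of users, up to polylogarithmic factors, for classes of at most exponential size, a grid of width $1/H$, and an accuracy of a small constant number of clicks. It is $\sqrt H$ when the logging rule is fixed in advance, and $\min\{(KH)^{1/3},\sqrt H\}$ when experiments may adapt to earlier users. Importance sampling gives the exponent $H\ln K$. Our upper bounds do not depend on the number of user types. They are statistical rather than computational, and they follow each user for a prescribed number of visits, however long these take. The offline lower bound holds even for an error of $H/10$ clicks.

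**CCS CONCEPTS:** Information systems → Recommender systems; Theory of computation → Sample complexity and generalization bounds.

**KEYWORDS:** Long-term user engagement; user heterogeneity; offline evaluation; agnostic reinforcement learning

## 1 INTRODUCTION

A recommendation affects whether a user clicks, and also when, if ever, the user comes back. Wu, Wang, Hong and Shi [20] therefore argued that a recommender system should maximize the total number of clicks from a population in a given period. They proposed r²Bandit, which gives each user a click model and a return model and optimizes a one-step approximation of this objective.

Their experiments raise two issues that their analysis does not cover. First, most users supplied too little data for an individual model, so all users were served with shared parameters. Second, the algorithms were compared by replaying logs, with a protocol designed for the response to a single visit [15]. In a heterogeneous population these issues are linked. A policy determines which users remain, so the responses of the logged visitors need not reveal its long-term value. Nor can we estimate each user's tendency to leave under different recommendations, because a user leaves only once.

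We ask how many users are needed to find the best shared policy in a finite class $\Pi$, and whether logs are as useful as live experiments. We keep the structural assumptions of [20]: candidate pools are stationary, each user's behavior is stationary, and there is a minimum return interval. We drop the parametric models and use the exact objective. To our knowledge, the best available guarantees for arbitrary classes and populations cost either $|\Pi|$, by testing every policy, or $K^H$, by importance sampling [11]. In general reinforcement learning the smaller of these costs is unavoidable [12].

We prove that long-term engagement is much easier than this, although it is not polynomially learnable. For all policies to be evaluated within a fraction of a click, $\exp(\tilde O(\sqrt H))$ uniformly logged users suffice. An adaptive experiment needs only $\exp(\tilde O((KH)^{1/3}))$ users. Both bounds carry a factor polynomial in $\ln|\Pi|$, and both assume that a user can be followed for a prescribed number of visits.

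We also prove that both exponents are optimal in the worst case. The offline lower bound holds for an error of $H/10$ clicks. The online lower bound holds for an error of $1/40$ of a click, with timestamps of resolution $1/H$. For a constant-factor approximation online we prove a weaker, superpolynomial lower bound.

## 2 RELATED WORK

Several bandit models let recommendations affect future engagement. Ben-Porat et al. [2] studied departing users and obtained regret bounds for one or two hidden types. Yang et al. [21] let abandonment depend on a user's recent experience. Zhang et al. [22] used early feedback to predict delayed rewards. None of these works treats an arbitrary population together with an arbitrary policy class.

Our problem is an instance of agnostic reinforcement learning. Dann et al. [4] were able to extrapolate from the first steps of an episode when the transitions have rank $d$. Their method uses $\tilde O(H^{4d}K^{3d}\ln|\Pi|/\varepsilon^2)$ episodes, and it is the closest predecessor of our offline solution. General guarantees for latent MDPs are likewise exponential in the number of types [13]. Such bounds do not improve on $K^H$ when there are many types. Jia et al. [9] obtained tractability by restricting the policy class. Recent work shows that offline evaluation under partial observability can be exponentially hard even with good coverage [8].

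We borrow several techniques. Square-root savings through Chebyshev approximation are classical [10, 16, 18], and Tian et al. [19] used polynomial approximation to learn populations of coin biases. Our Lemma 3.1 obtains such a saving for the renewal function of an arbitrary law on a grid.

Diakonikolas, Kane and Ren [5] improved the exponent for agnostically learning disjunctions from $1/2$ to $1/3$ by balancing guesses against polynomial degree. Our online exponent comes from a similar balance. Their learner sees whole examples or asks general statistical queries, whereas ours sees a user only until the user leaves. They give no matching lower bound.

Our split into common and rare actions is in the spirit of the disjointness protocol of [1] and of apple tasting [7]. Sampling from a signed mixture is a standard device [17]. The lower bounds use moment matching [14] and planted parities [3, 6].

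## 3 METHODOLOGY

We first formulate the problem. We then show that a few visits determine the value of a long period, which yields the offline solution. Finally we design an online experiment that obtains those visits for many policies at once, and analyze it.

### 3.1 Problem Formulation

The time unit is the minimum return interval. The period is $[0,H)$ for an integer $H\ge2$, and timestamps have resolution $1/M$ for an integer $M\ge1$. Return intervals thus lie in
$$\mathcal T=\{1,\,1+1/M,\,1+2/M,\dots\}\cup\{\infty\},$$
where $\infty$ means that the user leaves.

Users $u$ are drawn independently from an unknown population. A visit proceeds as follows.

- A pool $x$ of $K\ge2$ candidates is drawn from a distribution $D$, independently of the user and of the past.
- The agent shows a candidate $a\in[K]$.
- A click $C\in\{0,1\}$ and a return interval $\Delta\in\mathcal T$ are drawn from a hidden law $P_u(\cdot\mid x,a)$.

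A policy maps pools to candidates. Under a policy $\pi$, user $u$ generates i.i.d. pairs $(C_j,\Delta_j)$. Write $S_j=\Delta_1+\dots+\Delta_j$, with $S_0=0$. The value of $\pi$ is
$$J(\pi)=\mathbb E\sum_{j\ge1}C_j\mathbf 1\{S_{j-1}<H\}.$$
For an interval law $F$, let $U_F(s)=\sum_{j\ge0}P(S_j<s)$ be its renewal function, which vanishes for $s\le0$. Let $c_{u,\pi}$ and $F_{u,\pi}$ be the click probability and the interval law of $u$ under $\pi$. Given $u$, the click $C_j$ is independent of $S_{j-1}$, so
$$J(\pi)=\mathbb E_u\big[c_{u,\pi}\,U_{F_{u,\pi}}(H)\big].\tag{1}$$

The agent is given a finite class $\Pi$ and interacts with $n$ users. It must output an *$\varepsilon$-optimal* policy, that is, some $\hat\pi\in\Pi$ with $J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon$. Values range over $[0,H]$, and $\varepsilon$ is measured in clicks. We distinguish two kinds of agent.

- An **offline** agent fixes its logging rule before seeing any data. The rule may be randomized, and may depend on $\Pi$, on $D$ and on the current user's own history.
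- An **online** agent may use everything observed so far, from all users.

We allow the agent to draw pools from $D$ without showing them. The agent may follow a user for any number of visits. Intervals of length at least $H$ can be recorded as $\infty$ without changing $J$, so every interval is known after a finite wait.

Throughout this section, $\varepsilon,\delta\in(0,1/2]$ and $L=\lceil\ln(KHM/\varepsilon)\rceil$. Constants in $O(\cdot)$ are absolute.

### 3.2 An Extrapolation-based Offline Solution

The renewal function involves up to $H$ intervals. The following lemma gives a nearly unbiased estimator that uses only about $\sqrt H$ of them. A larger block length $b$ uses more intervals and gives a smaller estimator. Since the bias is small for every law, it is also small after averaging over any population.

**Lemma 3.1.** *For every integer $1\le b\le H$ there is an $h=O(L^2\sqrt{Hb})$ with the following property. For each multiple $s$ of $1/M$ in $(0,H]$ there is a function $g_s:\mathcal T^h\to\mathbb R$ with $|g_s|\le\exp(O(L^2\sqrt{H/b}))$ such that, for every law $F$ on $\mathcal T$ and i.i.d. $\Delta_j\sim F$,*
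$$|\mathbb E\,g_s(\Delta_1,\dots,\Delta_h)-U_F(s)|\le\varepsilon/8.$$

*Proof.* **Reduction to exponentials.** Let $\omega$ be uniform on the complex circle $|\omega|=e^{-1/(HM)}$. For fixed $\omega$, put $z=\mathbb E\,\omega^{M\Delta}$, where $\omega^\infty=0$. Then $|z|\le e^{-1/H}$. The coefficient of $\omega^{Ms-1}$ in $(1-\omega)^{-1}\sum_jz^j$ is $U_F(s)$. With $y=z^b$, Cauchy's formula gives
$$U_F(s)=\mathbb E_\omega\Big[\frac{\omega^{1-Ms}}{1-\omega}\,(1+z+\dots+z^{b-1})\int_0^\infty e^{\lambda(y-1)}d\lambda\Big].\tag{2}$$
The first factor has modulus at most $2eHM$. The second has an unbiased estimator of modulus at most $b$ that uses fewer than $b$ intervals.

Let $\lambda_0=cLH/b$, where $c$ is a large constant. Since $\mathrm{Re}(1-y)\ge b/(2H)$, the integral beyond $\lambda_0$ has modulus at most $(2H/b)e^{-cL/2}$. Suppose that for each $\omega$ and each $\lambda\le\lambda_0$ we can estimate $e^{\lambda(y-1)}$ with bias at most $e^{-cL}$. Truncate (2) at $\lambda_0$, substitute the two estimators on disjoint sets of intervals, and take the real part. The same intervals serve for all $\omega$ and $\lambda$. The resulting bias is at most
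$$2eH^2M\,(2e^{-cL/2}+cLe^{-cL})\le\varepsilon/8.$$

**Separation of scales.** We have $y=\mathbb EY$, where $Y$ is a product of $b$ independent copies of $\omega^{M\Delta}$. Write $Y-1=-\alpha+i\beta$. Since $|Y|\le1$, we have $|\beta|\le1$ and $\beta^2/2\le\alpha\le2$.

For $t\in\{\pm2^{-1},\dots,\pm2^{-r}\}$, let $A_t=\beta/t$ if $\beta/t\in(1,2]$, and $A_t=0$ otherwise. Exactly one $A_t$ is nonzero if $|\beta|>2^{-r}$, and none otherwise. Also $t^2A_t\le\beta^2$, so
$$A_0=\alpha-\sum_{t\ne0}t^2A_t/2$$
lies in $[0,2]$. Put $\zeta_0=-1$, and $\zeta_t=it-t^2/2$ for $t\ne0$. Then $Y-1-\sum_t\zeta_tA_t$ is purely imaginary and has modulus at most $2^{-r}$. With $p_t=\mathbb EA_t\in[0,2]$, it follows that
$$\Big|e^{\lambda(y-1)}-\prod_te^{\lambda\zeta_tp_t}\Big|\le\lambda_02^{-r}.\tag{3}$$
Choose $r=O(L)$ to make this at most $e^{-cL}/2$. Each of the $2r+1$ factors has modulus at most one.

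**Approximation of one factor.** Let $G(\theta)=\exp(\lambda\zeta_t(1+\cos\theta))$. Write $1+\cos\theta=v^2$ with $v=\sqrt2\cos(\theta/2)=v_1+iv_2$. If $|\mathrm{Im}\,\theta|\le1$, then $|v_2|\le|\mathrm{Im}\,\theta|$. For $t\ne0$,
$$\mathrm{Re}(\zeta_tv^2)=-\tfrac12(tv_1+2v_2)^2+(2+t^2/2)v_2^2\le3v_2^2,$$
and also $\mathrm{Re}(\zeta_0v^2)\le v_2^2$. Hence $|G|\le e^{3cL}$ on the strip $|\mathrm{Im}\,\theta|\le\sqrt{b/H}$, and $|G|\le1$ on the real line.

The function $G$ is entire, even and $2\pi$-periodic. Shifting the contour shows that its cosine coefficients satisfy
$$|\gamma_j|\le2\min\big\{1,\;e^{3cL-j\sqrt{b/H}}\big\}.$$
Let $T_j$ be the Chebyshev polynomials. For some $d=O(L\sqrt{H/b})$, the polynomial $\sum_{j\le d}\gamma_jT_j(p-1)$ therefore approximates $e^{\lambda\zeta_tp}$ on $[0,2]$ within $e^{-cL}/(8r+4)$. Replacing all factors in (3) by these polynomials adds an error of at most $e^{-cL}/2$.

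The absolute values of the coefficients of $T_j$ sum to at most $3^j$. Estimate each power of $p_t-1$ by a product of independent copies of $A_t-1\in[-1,1]$, using separate copies for different $t$. This estimates the product of the polynomials without bias. It uses $(2r+1)db$ intervals and has modulus $e^{O(rd)}$, which gives both claimed bounds. □

The function $g_s$ may have several arguments equal to $\infty$, while a real user leaves only once. We resolve this with the identity
$$\mathbb E\,\phi(\Delta)=\mathbb E[\phi(\Delta)\mathbf 1\{\Delta<\infty\}]+\phi(\infty)-\mathbb E[\phi(\infty)\mathbf 1\{\Delta<\infty\}].\tag{4}$$
Each term on the right either needs no visit or needs a visit after which the user returns.

**Theorem 3.2 (offline upper bound).** *Suppose candidates are shown uniformly at random. From the first $O(L^2\sqrt H)$ visits of*
$$n=\exp\big(O(L^2\sqrt H\ln K)\big)\ln(2|\Pi|/\delta)$$
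*users, one can estimate $J(\pi)$ within $\varepsilon$ for all $\pi\in\Pi$, with probability at least $1-\delta$. The policy with the largest estimate is then $2\varepsilon$-optimal.*

*Proof.* Take $g=g_H$ from Lemma 3.1 with $b=1$, and apply (4) to each argument. After relabeling the intervals, we obtain functions $g^{(j)}$, independent of $F$, such that
$$\mathbb Eg=\sum_{j=0}^h\mathbb E\big[g^{(j)}(\Delta_1,\dots,\Delta_j)\mathbf 1\{S_j<\infty\}\big],\qquad\sum_j\|g^{(j)}\|_\infty\le3^h\|g\|_\infty.$$
Let $I_j$ indicate that the logged user makes at least $j+1$ visits and that the first $j+1$ recommendations agree with $\pi$. Define
$$X(\pi)=\sum_{j=0}^hK^{j+1}I_j\,g^{(j)}(\Delta_1,\dots,\Delta_j)\,C_{j+1}.$$
Given $u$, its mean is $c_{u,\pi}\mathbb E_{F_{u,\pi}}g$. By (1), $|\mathbb EX(\pi)-J(\pi)|\le\varepsilon/8$. Since $|X(\pi)|\le K(3K)^h\|g\|_\infty$, Hoeffding's inequality and a union bound finish the proof. □

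### 3.3 An Elimination-based Online Solution

Uniform logging pays a factor $K^h$ for $h$ visits that follow a given policy. We now reduce this to about $\exp(\sqrt{Kh})$. By Lemma 3.1, extrapolating from $h$ visits costs about $\exp(H/h)$. The two costs balance at $\exp((KH)^{1/3})$.

Assume $K\le\sqrt H$, since otherwise Theorem 3.2 already suffices. Let $m=(KH)^{1/3}$, so that $K\le m\le\sqrt H$. Take $h$ and $g_s$ from Lemma 3.1 with $b=\lceil H/m^2\rceil$, and let $\Gamma=\max\{H,\max_s\|g_s\|_\infty\}$. Set
$$\eta=\frac{\varepsilon}{100H},\qquad\Lambda=\lceil\ln(2/\eta)\rceil,\qquad R=K(2h+8\Lambda),\qquad\kappa=\sqrt R,$$
$$\ell=\lceil2(\kappa+K)\Lambda\rceil,\qquad k=2\ell+\lceil\ln(\Gamma/\eta)\rceil.$$
Then $R=O(L^2m^2)$, and both $k$ and $\ln\Gamma$ are $O(L^2m)$.

**A virtual run.** We first describe an idealized experiment that knows the target policy $\pi$ and can continue after the user leaves. For a nonempty set $V\subseteq\Pi$, let $\mu_V(a\mid x)$ be the fraction of its policies that choose $a$ at $x$. Call $a$ *common* if $\mu_V(a\mid x)\ge1/\kappa$. A *round on $V$* has three steps.

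1. Independently draw a pool $x\sim D$, a uniform proposal $a\in[K]$, and a uniform policy $\rho\in V$.
2. Call the round *matched* if $a=\pi(x)$. Call it *forced* if it is matched and $a$ is not common.
3. Show $a$ if it is common or the round is forced. Otherwise show $\rho(x)$. Draw $\Delta$ from the user's law, and call the round a *loss* if $\Delta=\infty$.

The *record* of the round consists of $x$, $a$, $\rho$, $\Delta$ and one bit saying whether it was forced. A round is *costly* if it is forced or is a loss. Whatever $V$ is, a round is matched with probability $1/K$, and given that it is matched its interval has law $F_{u,\pi}$.

Starting from a set $V_1\ni\pi$, the virtual run has two phases.

- **Phase 1.** For $i=1,\dots,R$, play a round on $V_i$. After a matched loss, end the whole run. Otherwise let $V_{i+1}$ consist of those policies in $V_i$ that would have produced the same forced bit and for which the round is not a matched loss.
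- **Phase 2.** Play $R$ further rounds, without stopping at losses. Each is played on $V_I$, where $I$ is drawn afresh and uniformly from $[R]$ and is added to the record.

Phase 1 finds recommendations that seldom make this user leave. Phase 2 reuses them to obtain i.i.d. intervals. Let $B_1$ and $B_2$ count the costly rounds in the two phases, and define the event
$$\mathcal E=\{B_1\le k,\ B_2\le5k\}.$$
Let $\Delta_1,\dots,\Delta_\nu$ be the matched intervals of Phase 1, with partial sums $S_j$. The output of the run is
$$\hat U=\#\{0\le j<\nu:S_j<H\}+g_{H-S_\nu}(\text{first $h$ matched intervals of Phase 2}).\tag{5}$$
The second term is taken to be zero if $S_\nu\ge H$ or if Phase 2 has fewer than $h$ matched rounds. Thus $|\hat U|\le2\Gamma$.

**A real experiment.** Only costly rounds use knowledge of $\pi$ or require a departed user to continue. On $\mathcal E$ there are few of them, so a real agent can guess where they occur.

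A *script* is a nonempty word of length at most $2R$ over the alphabet $\{0,1\}\times\{\text{real},\text{ghost},\text{negative}\}$, with at most $6k$ letters other than $(0,\text{real})$. The number of scripts is
$$Z\le(11R)^{6k+1}=\exp(O(L^3m)).$$
For each new user, the agent draws a uniform script and plays one round per letter. The first $R$ rounds follow Phase 1 and any others follow Phase 2. The agent reads the forced bit from the letter and stops when the script ends. The sets $V_i$ are determined by the records, so no target policy is needed. The three modes correspond to the three terms of (4).

- A **real** round uses a visit and records the observed interval.
- A **ghost** round uses no visit. The agent draws $x\sim D$ itself and records $\Delta=\infty$.
- A **negative** round uses a visit and records $\Delta=\infty$ even though the user returns.

If the user actually leaves during the script, or a round calls for an empty set $V_i$, the experiment gets weight $W=0$. Otherwise it gets weight
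$$W=Z\cdot(-1)^{\#\text{negative rounds}}.$$
In this case the agent uses one last visit, with pool $x^*$, to show a uniform candidate $a^*$ and observe the click $C^*$.

For $\pi\in V_1$, let $I_\pi$ indicate that the records form a complete virtual run for $\pi$ on which $\mathcal E$ holds. In particular, the forced bits and the stopping point must be those prescribed by $\pi$. When $I_\pi=1$, let $\hat U_\pi$ be the output (5). Define
$$Q(\pi)=WI_\pi,\qquad X(\pi)=WI_\pi\hat U_\pi\cdot K\,\mathbf 1\{a^*=\pi(x^*)\}\,C^*.\tag{6}$$
Both are zero when $WI_\pi=0$. The statistic $X$ estimates the value, and $Q$ certifies that this estimate has small bias.

> **Algorithm 1: Scripted elimination**
>
> **Inputs:** $\Pi$, $\varepsilon$, batch size $n_0$. Set $V\leftarrow\Pi$.
>
> **While** $V\ne\emptyset$:
> 1. Run the real experiment with $V_1=V$ on each of $n_0$ new users.
> 2. For every $\pi\in V$, compute the batch averages $\bar Q(\pi)$ and $\bar X(\pi)$.
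> 3. For every $\pi\in V$ with $\bar Q(\pi)\ge1-5\eta$, set $\hat J(\pi)=\bar X(\pi)$ and remove $\pi$ from $V$.
>
> **Output** a maximizer of $\hat J$.

### 3.4 Sample Complexity Analysis

We first show that the real experiment reproduces the virtual run for all policies simultaneously. Write $P_{u,\pi}$ and $\mathbb E_{u,\pi}$ for probability and expectation in the virtual run.

**Lemma 3.3.** *For every user $u$ and every $\pi\in V_1$,*
$$\mathbb E[Q(\pi)\mid u]=P_{u,\pi}(\mathcal E),\qquad\mathbb E[X(\pi)\mid u]=c_{u,\pi}\,\mathbb E_{u,\pi}[\mathbf 1_{\mathcal E}\hat U].$$

*Proof.* The factor $Z$ turns the average over scripts into a signed sum. Consider a sequence of records with $I_\pi=1$. A word produces it only if it has the same length and forced bits, mode real at each finite interval, and mode ghost or negative at each loss. All such words are scripts, because at most $6k$ rounds are costly.

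The pool and the agent's random choices have the same conditional law in every mode as in the virtual run. A real round gives each finite interval its true probability. At a loss, the ghost mode contributes $1$ and the negative mode contributes minus the probability of returning. These sum to the true probability of leaving. Multiplying over rounds shows that the signed law of the records equals the virtual law on $\{I_\pi=1\}$.

Given $u$, the last visit is independent of the records, and it contributes the factor $c_{u,\pi}$. □

Next we show that few rounds are costly for a typical policy. This holds separately for every user, which is why the population can be arbitrary.

**Lemma 3.4.** *Fix a user $u$.*

*(a) For every $\pi\in V_1$, $P_{u,\pi}(B_1\le k,\ B_2>5k)\le e^{-k}$.*

*(b) The average of $P_{u,\pi}(\mathcal E^c)$ over $\pi\in V_1$ is at most $2\eta$.*

*Proof.* (a) Let $p_i$ be the probability, for this $u$ and $\pi$, that a round on $V_i$ is costly. The running product of the factors $2^{-\mathbf 1\{\text{round }i\text{ is costly}\}}/(1-p_i/2)$ over Phase 1 is a nonnegative martingale with mean one. If Phase 2 is reached, its rounds are conditionally i.i.d., so
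$$\mathbb E\big[(3/2)^{B_2}\mid\text{Phase 1}\big]=\Big(1+\frac1{2R}\sum_ip_i\Big)^R\le\prod_i(1-p_i/2)^{-1}.$$
Hence $\mathbb E[\mathbf 1\{\text{Phase 2 is reached}\}\,2^{-B_1}(3/2)^{B_2}]\le1$. By Markov's inequality, the probability in (a) is at most $2^k(2/3)^{5k}\le e^{-k}$.

(b) Let $\pi$ be uniform on $V_1$. A record depends on $\pi$ only through the forced bit. Consequently, given the earlier records and that the run has not ended, $\pi$ is uniform on $V_i$. Condition on this information, and write $\mu=\mu_{V_i}$.

Round $i$ is forced with probability
$$\frac1K\,\mathbb E_x\sum_a\mu(a\mid x)\mathbf 1\{\mu(a\mid x)<1/\kappa\}\le\frac1\kappa.$$
Phase 1 therefore has at least $\ell$ forced rounds with probability at most $2^{-\ell}(1+1/\kappa)^R\le2^{-\ell}e^\kappa\le e^{-\Lambda}$.

Let $q(x,a)=P_u(\Delta=\infty\mid x,a)$. The round is a matched loss with probability
$$\alpha_i=\frac1K\,\mathbb E_x\sum_a\mu(a\mid x)\,q(x,a).$$
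An unmatched round shows either a common proposal or $\rho(x)$. So the probability of an unmatched loss is at most
$$\mathbb E_x\sum_aq(x,a)\Big(\frac1K\mathbf 1\{\mu(a\mid x)\ge1/\kappa\}+\mu(a\mid x)\Big)\le(\kappa+K)\alpha_i.$$
Each successive loss thus ends the run with conditional probability at least $1/(\kappa+K+1)$. Hence Phase 1 has at least $\ell$ unmatched losses with probability at most $e^{-\ell/(\kappa+K+1)}\le e^{-\Lambda}$.

Outside these two events, $B_1\le2(\ell-1)+1\le k$. Adding (a) gives the bound $2e^{-\Lambda}+e^{-k}\le2\eta$. □

The output $\hat U$ can be exponentially large, so even a failure probability of $\eta$ could cause a large bias. The two phases prevent this. Failure in Phase 1 is decided before the arguments of $g$ are drawn, and failure in Phase 2 alone is exponentially unlikely.

**Lemma 3.5.** *For every $u$ and every $\pi\in V_1$, with $F=F_{u,\pi}$,*
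$$\big|\mathbb E_{u,\pi}[\mathbf 1_{\mathcal E}\hat U]-U_F(H)\big|\le\varepsilon/4+H\,P_{u,\pi}(\mathcal E^c).$$

*Proof.* Let $U^*=\#\{0\le j<\nu:S_j<H\}+U_F(H-S_\nu)$. It lies in $[0,H]$ because intervals are at least one. The renewal equation $U_F(s)=\mathbf 1\{s>0\}+\mathbb E\,U_F(s-\Delta)$ shows that this expression, updated after each round of Phase 1, is a martingale. Hence $\mathbb EU^*=U_F(H)$.

Given Phase 1, the number of matched rounds in Phase 2 is binomial with mean $2h+8\Lambda$. It is below $h$ with probability at most $e^{-\Lambda}$, by the Chernoff bound. Given which rounds are matched, their intervals are i.i.d. with law $F$. Lemma 3.1 therefore gives
$$\big|\mathbb E[\hat U\mid\text{Phase 1}]-U^*\big|\le\varepsilon/8+He^{-\Lambda}.$$
This also holds if Phase 2 is not reached, since then $\hat U=U^*$.

By Lemma 3.4(a), replacing $\mathbf 1_{\mathcal E}$ by $\mathbf 1\{B_1\le k\}$ changes $\mathbb E[\mathbf 1_{\mathcal E}\hat U]$ by at most $2\Gamma e^{-k}\le2\eta$. The new indicator is determined by Phase 1. The total error is thus at most
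$$2\eta+\varepsilon/8+He^{-\Lambda}+H\,P_{u,\pi}(B_1>k),$$
which implies the claim. □

**Theorem 3.6 (online upper bound).** *Let $K\le\sqrt H$. With a suitable batch size and probability at least $1-\delta$, Algorithm 1 stops after at most $1+\log_2|\Pi|$ batches, uses*
$$n=\exp\big(O(L^3(KH)^{1/3})\big)\ln^2(2|\Pi|/\delta)$$
*users, and achieves $|\hat J(\pi)-J(\pi)|\le\varepsilon$ for all $\pi\in\Pi$. Its output is then $2\varepsilon$-optimal. Each user is followed for $O(L^2(KH)^{2/3})$ visits.*

*Proof.* The statistics in (6) are bounded by $2ZK\Gamma$. Take $n_0$ to be a large constant times $(ZK\Gamma/\eta)^2\ln(2|\Pi|/\delta)$. By Hoeffding's inequality, with probability at least $1-\delta$, all averages in the first $1+\log_2|\Pi|$ batches are within $\eta$ of their conditional means. Assume this event.

In a given batch, let $f(\pi)=\mathbb E_uP_{u,\pi}(\mathcal E^c)$. By Lemma 3.3, every removed policy has $f(\pi)\le6\eta$. Lemmas 3.3 and 3.5, together with (1), then give
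$$|\hat J(\pi)-J(\pi)|\le\eta+\varepsilon/4+6H\eta\le\varepsilon.$$
Conversely, every policy with $f(\pi)\le4\eta$ is removed. By Lemma 3.4(b) and Markov's inequality, at least half of $V$ has this property. The bound on the number of batches follows, and so does the bound on $n$. □

The algorithm can be halted after this many batches, which makes the budget deterministic. If pools cannot be drawn directly, each ghost round can use the first visit of a new user, at a cost of a factor $6k+1$. If finite intervals are bounded by a known $\tau$, the experiment on one user lasts $O(\tau L^2(KH)^{2/3})$ time units. For fixed $\tau$, $K$ and $\varepsilon$, and $M$ polynomial in $H$, this is eventually shorter than the period itself.

## 4 LOWER BOUNDS

In all the populations below, users always click and finite return intervals are at most $3$. The difficulty therefore comes entirely from return behavior. The agent knows $D$ and may follow users indefinitely. We say that an agent *succeeds* if it meets the stated accuracy with probability at least $2/3$ for every population.

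### 4.1 Offline Logs

**Theorem 4.1.** *Let $K\ge2$ and $H>40$. There are a pool distribution and a class with $\ln|\Pi|\le(KH)^2$ for which every offline agent that succeeds in finding an $(H/10)$-optimal policy needs*
$$n\ge\tfrac13(K/1.1)^{\sqrt H/5}$$
*users. This holds even if all return intervals lie in $\{1,\infty\}$.*

*Proof.* Let $d=\lfloor\sqrt H/5\rfloor$ and $\phi(s)=\sum_{j<H}s^j$. Suppose a polynomial $p$ of degree at most $d$ were within $H/8$ of $\phi$ on $[0,1]$. Since $\phi(1)=H$ and $\phi(1-2/H)\le H/2$, we would have $p'\ge H^2/8$ somewhere. But Markov's polynomial inequality on $[0,1]$ gives
$$\|p'\|_\infty\le2d^2\|p\|_\infty\le9H^2/100,$$
a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation one on $[0,1]$ annihilates all polynomials of degree at most $d$ and gives $\phi$ an integral of at least $H/8$. Double its positive and negative parts. This yields probability measures $\sigma_+$ and $\sigma_-$ whose moments agree up to order $d$, and whose integrals $\phi_\pm$ of $\phi$ satisfy $\phi_+-\phi_-\ge H/4$.

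Let $D$ be uniform on $10Kd$ pools, and let $\Pi$ contain all policies. Given $\pi_1\in\Pi$, put $\pi_2=\pi_1+1\pmod K$. A user has a uniform group $i\in\{1,2\}$ and a persistence $s\in[0,1]$. If shown $\pi_i(x)$, the user returns after one time unit with probability $s$. In all other cases the user leaves. In the first population, the two groups draw $s$ from $\sigma_+$ and $\sigma_-$ respectively. In the second population these laws are exchanged.

In the first population, $J(\pi_1)\ge\phi_+/2$. A policy that agrees with $\pi_1$ on at most half of the pools has value at most $(2+\phi_-)/2$. The gap is at least $H/8-1>H/10$. A correct output must therefore agree with $\pi_1$ on more than half of the pools. In the second population it must agree with $\pi_2$ on more than half. These requirements are incompatible, so for every $\pi_1$ the two laws of the log must be at total variation distance at least $1/3$.

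Fix the groups, the pool sequences and the agent's randomness. Since the agent is offline, this determines the candidates that each user would be shown while continuing to return. They do not depend on $\pi_1$. Suppose one of the first $d+1$ of them differs from the choice of the user's group policy. Then the law of that user's log, given $s$, is polynomial in $s$ of degree at most $d$, so it is the same in both populations.

Now draw $\pi_1$ uniformly. Each of the first $d+1$ pools repeats an earlier one with probability at most $1/(10K)$, and on a new pool the recommendation agrees with probability $1/K$. All $d+1$ recommendations thus agree with probability at most $(1.1/K)^{d+1}$. The average total variation distance is at most $n(1.1/K)^{d+1}$, which proves the bound. □

In particular, no reweighting of logs recovers long-term value from polynomially many users in the worst case. This is so even though the logging propensities are known exactly.

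### 4.2 Online Experiments

An online agent would soon identify the two group policies above. The next population hides the best policy until all of its items have been tried on a single user, and makes users leave if too many items are tried.

**Theorem 4.2.** *Let $K\ge2$, let $H$ be even, and let $M=H$. Let $m\ge3$ be odd, put $G=\lceil m/(K-1)\rceil$, and suppose $H\ge320m^2G$. There are a pool distribution and a class with $\ln|\Pi|\le(KH)^2$ for which every online agent that succeeds in finding a $(1/40)$-optimal policy needs $n\ge2^{m-2}$ users. For large $H$ one can take $m=\Omega(\min\{(KH)^{1/3},\sqrt H\})$.*

*Proof.* **Construction.** There are $m$ topics with $G$ pools each, and $D$ is uniform on these $mG$ pools. Each pool contains a filler and $K-1$ items of its own. A topic thus has $B=G(K-1)\ge m$ items. A policy selects one item per topic, shows it whenever it is available, and otherwise shows the filler. Hence $|\Pi|=B^m$.

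In the reference population $P_0$, a user independently assigns each item a uniform sign $\xi\in\{\pm1\}$, and independently marks it as *unacceptable* with probability $1/m$. The return interval is $2$ after the filler and $\infty$ after an unacceptable item. After any other item it is $2+\xi mG/H$, which lies in $\mathcal T$.

Let $\sigma$ be the sum of the user's signs on the items of a policy $\pi$; it is odd. Define $P_\pi$ by conditioning $P_0$ on $\sigma\equiv3\pmod4$. Flipping any one of these $m$ signs toggles the condition. So the condition has probability $1/2$, and it is independent of the marks together with any collection of signs that omits an item of $\pi$.

**Values.** By symmetry, all policies have the same value $J_0$ under $P_0$. Every $\pi'\ne\pi$ omits an item of $\pi$, so it still has value $J_0$ under $P_\pi$. We claim that $\pi$ has value at least $J_0+1/32$.

If some item of $\pi$ is unacceptable to a user, its sign is irrelevant. Such users contribute equally under $P_0$ and $P_\pi$. The remaining users have probability $(1-1/m)^m\ge1/4$. For each of them, an interval under $\pi$ has mean $2+\sigma/H$ and variance at most $m^2G/H^2$.

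For $j=H/2+i$, put $e_i=2i+\sigma/2$. Then
$$\mathbb ES_j-H=e_i+i\sigma/H.$$
Since $|e_i|\ge1/2$ and $|\sigma|\le m$, we have $|i|\le m|e_i|$, and hence $|i\sigma/H|\le|e_i|/2$. For $0\le j<H$, Chebyshev's inequality gives
$$\big|P(S_j<H)-\mathbf 1\{e_i<0\}\big|\le\frac{4m^2G}{He_i^2}.$$
For $j\ge H$ both terms on the left vanish. Because $\sigma$ is odd, the numbers $|e_i|$ are distinct half-integers, so $\sum_ie_i^{-2}<5$. The errors therefore total at most $20m^2G/H\le1/16$. Up to this error, the user's value is
$$\#\{i\ge-H/2:e_i<0\}=\frac H2+\Big\lceil-\frac\sigma4\Big\rceil=\frac H2-\frac\sigma4+\frac14+\frac12\mathbf 1\{\sigma\equiv3\bmod4\}.$$
Each sign is uniform in both populations, so $\mathbb E\sigma=0$ in both. The mean value of these users thus rises by at least $1/4-2/16=1/8$ under $P_\pi$. This proves the claim. Consequently $\pi$ is the only $(1/40)$-optimal policy under $P_\pi$.

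**Information.** The agent sees the sign of an item only when the user returns after it. Say that $\pi$ is *exposed* if some single user has returned after each of its $m$ items. Histories in which $\pi$ is not exposed have the same probability under $P_0$ and $P_\pi$. Hence
$$P_\pi(\hat\pi=\pi)\le P_0(\hat\pi=\pi)+P_0(\pi\text{ is exposed}).\tag{7}$$

Let $N$ count the distinct items after which a given user returns. Under $P_0$, each item shown to that user for the first time is unacceptable with probability $1/m$, whatever the agent does. So $P_0(N>t)\le e^{-t/m}$, and $\mathbb E_0N^m\le m!\,m^m$. By the AM–GM inequality, this user exposes at most $(N/m)^m$ policies. The expected fraction of $\Pi$ exposed by one user is therefore at most
$$m!/B^m\le m!/m^m\le2^{1-m}.$$
Averaging (7) over $\pi$ gives $2/3\le1/27+n2^{1-m}$, so $n\ge2^{m-2}$. The last assertion of the theorem follows from $m^2G\le m^2+2m^3/K$. □

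Combining Theorems 3.2, 3.6, 4.1 and 4.2 gives our characterization.

**Corollary 4.3.** *Let $K\ge2$, let $H$ be even and sufficiently large, and let $M=H$. Let $n_{\rm off}$ and $n_{\rm on}$ be the least numbers of users with which offline and online agents find a $(1/40)$-optimal policy with probability at least $2/3$. The worst case is taken over all pool distributions, populations and classes with $\ln|\Pi|\le(KH)^2$. Then, up to factors $O(\ln^3(KH))$,*
$$\ln n_{\rm off}\asymp\sqrt H,\qquad\ln n_{\rm on}\asymp\min\{(KH)^{1/3},\sqrt H\}.$$

### 4.3 Online Experiments at Coarse Accuracy

Theorem 4.2 concerns a small difference in value. We do not determine the online exponent when much larger errors are allowed. A planted parity argument in the style of [3, 6] does show that polynomially many users are still insufficient.

**Proposition 4.4.** *Let $K=2$ and let $H$ be large. There are a pool distribution and a class with $\log_2|\Pi|\le\sqrt H$ for which every online agent that succeeds in finding $\hat\pi\in\Pi$ with $J(\hat\pi)\ge\frac34\max_\pi J(\pi)$ needs $H^{\Omega(\ln H)}$ users. This holds even if all return intervals lie in $\{1,\infty\}$.*

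*Proof.* Let $m=\lfloor\sqrt H\rfloor$, $r=\lfloor\frac14\log_2H\rfloor$ and $N=\binom mr$. Pools are uniform on $[m]$, and $\Pi=\{\pm1\}^m$. A user is an $r$-element set $T\subseteq[m]$ with signs $\xi\in\{\pm1\}^T$. The user leaves if shown $-\xi_x$ at a pool $x\in T$, and otherwise returns after one time unit. Let $P_0$ be the uniform population, and let $P_\pi$ have density $1+\chi_\pi$ with respect to it, where $\chi_\pi=\prod_{x\in T}\pi_x\xi_x$.

Put $\varrho(\pi,\pi')=\mathbb E_T\prod_{x\in T}\pi_x\pi'_x$. Under $P_\pi$, a fraction $2^{-r}(1+\varrho(\pi,\pi'))$ of users never leave under $\pi'$, and these give $H$ clicks. Every other user gives at most $m$ clicks in expectation. Since $2^{-r}H\ge H^{3/4}$, a correct output must have $\varrho(\pi,\hat\pi)\ge1/4$. For fixed $\hat\pi$ and uniform $\pi$ we have $\mathbb E\varrho^2=1/N$. So if the data come from $P_0$, this event has probability at most $16/N$.

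Let $A_j$ be the set of types consistent with the final observations of user $j$, and put $e_j(\pi)=\mathbb E_0[\chi_\pi\mid A_j]$. The likelihood ratio of the history is $\prod_j(1+e_j(\pi))\ge1-\sum_j|e_j(\pi)|$. By Parseval's identity,
$$\mathbb E_\pi\,e_j(\pi)^2\le\sum_T\frac{P_0(A_j,T)^2}{P_0(A_j)^2}\le\frac1{N\,P_0(A_j)}.$$
Fix the pools, the agent's randomness and all other users. User $j$ can leave only when a pair of a pool and a candidate is shown to that user for the first time. So $A_j$ ranges over a partition with at most $2m+1$ cells, and $\mathbb E_0[1/P_0(A_j)]\le2m+1$.

The total variation distance between the histories under $P_0$ and $P_\pi$, averaged over $\pi$, is therefore at most $n\sqrt{(2m+1)/N}$. It follows that $2/3\le16/N+n\sqrt{(2m+1)/N}$. Since $N\ge(m/r)^r$, the claim follows. □

## 5 CONCLUSION

We studied the selection of a shared recommendation policy for stationary users whose click and return behavior is otherwise unrestricted. Under the conditions of Corollary 4.3, the minimax number of users has exponent $\sqrt H$ with fixed logs and $\min\{(KH)^{1/3},\sqrt H\}$ with adaptive experiments, up to logarithmic factors. Stationarity alone thus removes most of the cost of importance sampling. For a fixed pool size, a logarithmic number of adaptive batches gives a further superpolynomial saving over every fixed logging rule. Polynomial guarantees require additional assumptions on the users or the policies.

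Several questions remain open. For two candidates and an error proportional to $H$, we have not determined the online complexity. Our algorithms enumerate $\Pi$, and the online one relies on pools having the same distribution for all users. Finally, when finite return intervals can be long, we do not know whether the same exponents are attainable by observing each user for only one period.
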